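\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}

\title{A counting proof of the recursion for the stochastic complexity
of clustering vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Normalized Maximum Likelihood (NML) code length of a clustering of
$n$ items depends on a normalizing constant, which is a sum over all
partitions of the items into $m$ clusters. Nicorici, Yli-Harja and
Astola used Cayley's tree function to derive a three-term recursion
that evaluates this constant in linear time. We prove their recursion,
for all $1\le m<n$, by one double count of maps from a finite set to
itself. The count rests on the fact that a set has as many orderings as
permutations. The proof is self-contained and needs no generating
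functions, enumeration of trees, Lagrange inversion or Abel identities.

\medskip
\noindent\textbf{Keywords:} minimum description length, normalized
maximum likelihood, stochastic complexity, MDL clustering, double
counting, Lacasse's identity.
\end{abstract}

\section{Introduction}

The Minimum Description Length (MDL) principle ranks statistical models
by the number of bits with which they describe the
data~\cite{Rissanen1978}. When the description uses the NML
distribution, this number is called the stochastic
complexity~\cite{Rissanen2001}. In MDL
clustering~\cite{Kontkanen2005}, the assignment of items to clusters is
part of the description, so its code length has to be evaluated for
every candidate number of clusters. The expensive part is the
normalizing constant.

Nicorici, Yli-Harja and Astola~\cite{Nicorici2007} found a recursion
that computes this constant in linear time. They express the generating
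function of the constants through the tree function
$T(z)=\sum_{n\ge1}n^{n-1}z^n/n!$, differentiate, and compare
coefficients. Kontkanen and Myllym\"aki~\cite{Kontkanen2007} treat the
multinomial model, where clusters may be empty, by the same method. Its
essential input is the equation $T=ze^{T}$, which~\cite{Nicorici2007}
quotes, and which is equivalent to Cayley's formula for the number of
labelled trees.

The one-cluster case of the recursion has a separate literature, because
it is equivalent to an identity later conjectured by
Lacasse~\cite{Lacasse2010} in learning theory. That identity has been
proved from the formulas of Abel and Hurwitz~\cite{Younsi2012}, by umbral
calculus~\cite{Sun2013}, by the tree function and Lagrange
inversion~\cite{Prodinger2013,Gessel2016}, and by context-free
grammars~\cite{ChenYang2018}. The closest work to ours is that of Chen,
Peng and Yang~\cite{Chen2013}. They cut a triply rooted tree into three
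doubly rooted trees, distinguishing four cases, and count the trees by
Cayley's formula. In a second bijection they encode triply rooted trees
by maps, following the orbit of a distinguished point.

Our aim is to prove the recursion of~\cite{Nicorici2007} without Cayley's
formula in any of its forms. We read $h^h$ simply as the number of maps
from an $h$-element set to itself, and compare two families of such maps
directly. As in~\cite{Chen2013}, we follow the orbit of a point. The idea
of trading the orderings of a set for its permutations comes from Joyal's
proof of Cayley's formula~\cite{Joyal1981}. Here it yields the required
identity at once, so the passage to trees and back disappears. The
recursion and the identity are known; the contribution is the direct
proof, which uses no result from the works cited.

Section~\ref{sec:mdl} fixes the notation and Section~\ref{sec:nml}
defines the normalizing constants. The proof consists of the double count
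in Section~\ref{sec:maps} and its application to one cluster in
Section~\ref{sec:recursion}. Section~\ref{sec:conclusion} concludes.

\section{MDL clustering}
\label{sec:mdl}

A clustering of data items $\mathbf{x}^n=(\mathbf{x}_1,\ldots,
\mathbf{x}_n)$ into $m$ clusters is recorded by a clustering vector
$\mathbf{y}^n\in\{1,\ldots,m\}^n$ in which every label occurs. The
clusters are the nonempty sets $X_i=\{j:y_j=i\}$, of sizes $h_i=|X_i|$.
Vectors that differ only by a renaming of the labels describe the same
partition of $\{1,\ldots,n\}$ and are identified.

With $\mathcal{M}_m$ denoting the model with $m$ clusters, one selects the
$m$ and $\mathbf{y}^n$ that minimize the total code length
$\mathcal{L}(\mathbf{y}^n|\mathcal{M}_m)+
\mathcal{L}(\mathbf{x}^n|\mathbf{y}^n)$; see
\cite{Kontkanen2005,Nicorici2007}. Only the first term concerns us.

\section{NML model for clustering vectors}
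\label{sec:nml}

The maximized multinomial likelihood of $\mathbf{y}^n$ is
$\prod_i(h_i/n)^{h_i}$. Let $C_n(m)$ be the sum of this quantity over all
partitions of $\{1,\ldots,n\}$ into $m$ nonempty clusters. The NML code
length considered in~\cite{Nicorici2007} is
\begin{equation}\label{eq:length}
\mathcal{L}(\mathbf{y}^n|\mathcal{M}_m)
=\log_2C_n(m)-\sum_{i=1}^m h_i\log_2\frac{h_i}{n}.
\end{equation}
Each partition has $m!$ labellings, all with the same likelihood. The sum
over labelled partitions is therefore
\begin{equation}\label{eq:star}
C_n^*(m)=m!\,C_n(m)
=\sum_{\substack{h_1+\cdots+h_m=n\\h_1,\ldots,h_m\ge1}}
\frac{n!}{h_1!\cdots h_m!}\prod_{i=1}^m\left(\frac{h_i}{n}\right)^{h_i}.
\end{equation}
Both constants are zero for $m>n$.

For a finite set $X$ put $w(X)=|X|^{|X|}$, with $w(\emptyset)=1$. After
clearing the denominator $n^n$, the definition reads
\begin{equation}\label{eq:sets}
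n^nC_n^*(m)=\sum_{(X_1,\ldots,X_m)}w(X_1)\cdots w(X_m),
\end{equation}
where the sum runs over the lists of $m$ disjoint nonempty sets with
union $\{1,\ldots,n\}$.

\section{Self-maps}
\label{sec:maps}

The weight $w(X)$ is the number of self-maps $X\to X$. When a self-map of
a finite set is iterated, each point eventually enters exactly one cycle.
We use this to show that every nonempty finite set $X$ satisfies
\begin{equation}\label{eq:split}
|X|\,w(X)=\sum_{\substack{X=A_1\sqcup A_2\sqcup A_3\\A_1\ne\emptyset}}
w(A_1)\,w(A_2)\,w(A_3).
\end{equation}
The sum is over ordered triples of disjoint sets, and $A_2$ and $A_3$ may
be empty. This is Lacasse's identity, in the form given
in~\cite{Chen2013}. We prove it by showing that both sides equal
\begin{equation}\label{eq:common}
\sum_{\substack{P,Q\subseteq X\ \text{disjoint}\\P\ne\emptyset}}
|P|!\;|Q|!\;|X|^{|X|-|P|-|Q|}.
\end{equation}

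\emph{The left side} of~(\ref{eq:split}) counts self-maps $f$ of $X$
together with a starting point $x\in X$. The orbit
$x,f(x),f(f(x)),\ldots$ runs through a possibly empty tail $Q$ and then
around a cycle $P$:
\[
\underbrace{q_1\mapsto\cdots\mapsto q_s}_{Q}\mapsto
\underbrace{p_1\mapsto\cdots\mapsto p_r}_{P}\mapsto p_1 .
\]
Here $x$ is the first entry, which is $p_1$ if $Q$ is empty. Thus a pair
$(f,x)$ with given $P$ and $Q$ amounts to an \emph{ordering} of $P$, an
\emph{ordering} of $Q$, and an arbitrary value of $f$ at each remaining
point. This gives~(\ref{eq:common}).

\emph{The right side} of~(\ref{eq:split}) counts self-maps $g$ of $X$
together with a splitting $X=A_1\sqcup A_2\sqcup A_3$ such that
$A_1\neq\emptyset$ and $g$ maps each part into itself. Every point must
lie in the same part as the cycle that it enters. Choosing the splitting
is therefore the same as distributing the cycles of $g$ among the three
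parts, with at least one going to $A_1$. Record the distribution by the
union $P$ of the cycles in $A_1$ and the union $Q$ of the cycles in
$A_2$; all other cycles go to $A_3$. A set is a union of cycles of $g$
exactly when $g$ permutes it. Thus an object with given $P$ and $Q$
amounts to a \emph{permutation} of $P$, a \emph{permutation} of $Q$, and
an arbitrary value of $g$ at each remaining point. This
gives~(\ref{eq:common}) again, and~(\ref{eq:split}) is proved.

\section{Recursion formula}
\label{sec:recursion}

Let $1\le m<n$. The sum~(\ref{eq:sets}) is symmetric in the $m$ clusters,
whose sizes add up to $n$. Inserting the factor $|X_1|$ in each term
therefore multiplies the sum by $n/m$. Applying~(\ref{eq:split}) to
$X_1$, we get
\begin{align}
\frac{n}{m}\,n^nC_n^*(m)
&=\sum_{(X_1,\ldots,X_m)}|X_1|\,w(X_1)\,w(X_2)\cdots w(X_m)\nonumber\\
&=\sum_{(A_1,A_2,A_3,X_2,\ldots,X_m)}
w(A_1)\,w(A_2)\,w(A_3)\,w(X_2)\cdots w(X_m).\label{eq:marked}
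\end{align}
The last sum runs over the lists of $m+2$ disjoint sets with union
$\{1,\ldots,n\}$ in which only $A_2$ and $A_3$ are allowed to be empty.
Delete the empty sets, which have weight $1$. There remain $m$ clusters
if both are empty, $m+1$ if exactly one is (two possibilities), and $m+2$
if neither is. By~(\ref{eq:sets}),
\[
\frac{n}{m}\,C_n^*(m)=C_n^*(m)+2C_n^*(m+1)+C_n^*(m+2).
\]
This proves the recursion of Nicorici, Yli-Harja and Astola,
\begin{equation}\label{eq:recstar}
\boxed{\;C_n^*(m)=\frac{m}{n-m}\bigl(C_n^*(m+2)+2C_n^*(m+1)\bigr),
\qquad 1\le m<n.\;}
\end{equation}
The range includes the range $1<m<n-1$ stated in~\cite{Nicorici2007}.
The starting values are
\begin{equation}\label{eq:initstar}
C_n^*(n)=\frac{n!}{n^n},\qquad C_n^*(n-1)=2(n-1)\frac{n!}{n^n}.
\end{equation}
The first is~(\ref{eq:star}) with every $h_i=1$, and the second
is~(\ref{eq:recstar}) at $m=n-1$, for $n\ge2$.

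Substituting $C_n^*(k)=k!\,C_n(k)$ in~(\ref{eq:recstar})
and~(\ref{eq:initstar}) gives the recursion for unlabelled clusters,
\begin{equation}\label{eq:rec}
\boxed{\;C_n(m)=\frac{m(m+1)}{n-m}\bigl((m+2)C_n(m+2)+2C_n(m+1)\bigr),
\qquad 1\le m<n,\;}
\end{equation}
with
\begin{equation}\label{eq:init}
C_n(n)=\frac{1}{n^n},\qquad C_n(n-1)=\frac{2n(n-1)}{n^n}.
\end{equation}

The starting values take $O(n)$ arithmetic operations, and each of the
steps $m=n-2,\ldots,1$ takes a bounded number. Hence all the constants
$C_n^*(m)$ and $C_n(m)$, $1\le m\le n$, are obtained in $O(n)$
operations. The code length~(\ref{eq:length}) of a given vector then
needs only its cluster sizes and $m+1$ logarithms. The computation thus
takes linear time, with operations counted at unit cost as
in~\cite{Nicorici2007}.

For example, with $n=4$ the recursion gives $4^4C_4(m)=1,24,156,256$ for
$m=4,3,2,1$. The value at $m=2$ agrees with the definition: there are
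four partitions with cluster sizes $3,1$ and three with sizes $2,2$, and
$4\cdot27+3\cdot16=156$.

\section{Concluding remarks}
\label{sec:conclusion}

The linear time recursion follows from a single count: marking a point of
a cluster has the same total weight as splitting the cluster into three
parts, two of which may be empty. The coefficients $1,2,1$ record which
of these two parts are present.

The same count covers the multinomial constant $M_n(m)$, defined
by the sum in~(\ref{eq:star}) with all $h_i\ge0$.
Identity~(\ref{eq:split}) holds trivially for $X=\emptyset$,
so~(\ref{eq:marked}) remains valid for $M_n(m)$, now with $A_1$ as the
only set required to be nonempty. Subtracting the lists with
$A_1=\emptyset$ from all lists gives
$\frac{n}{m}M_n(m)=M_n(m+2)-M_n(m+1)$, which is the recursion of
Kontkanen and Myllym\"aki~\cite{Kontkanen2007}.

\end{document}
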